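# Latent Assortativity or Permanent-Hardness: A Dichotomy for Hypergraph Models Defined by Polynomial-Size Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed-membership hypergraph model, the rate of a $d$-way interaction is a sum over $C^d$ combinations of classes, so every practical model needs a shortcut. Hood, De Bacco and Schein obtained one by letting classes interact assortatively within latent communities. We prove a converse. We consider all models whose affinity tensor is a polynomial-size sum of contractions of parameter arrays, with arbitrary weight sharing and with every latent index ranging over $C$ labels. Assume that the permanent requires arithmetic circuits of exponential size. Then the exact rates of such a model can be computed with $\mathrm{poly}(d,C)$ arithmetic operations if and only if it is latent assortative with polynomially many communities, whose weights may have either sign. Two combinatorial quantities, read off from the defining formula, decide which case holds. For affinities that depend only on how a hyperedge splits into classes, we remove the size restriction. Under the same assumption, the tractable ones are exactly the bounded-degree polynomials in the numbers of classes of each multiplicity.

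## I. Introduction

Co-sponsored bills, drug combinations and face-to-face meetings are interactions among groups of varying size. Mixed-membership block models describe the mesoscale structure of such data through a vector $\theta_i\in\mathbb R_{\ge0}^C$ of class memberships for each node and a symmetric *affinity tensor* $\Lambda^{(d)}$ for each order. The number of interactions among $d$ given nodes is Poisson with rate

$$
\mu(\theta_1,\dots,\theta_d)=\sum_{c_1,\dots,c_d=1}^C\Lambda^{(d)}_{c_1\dots c_d}\prod_{r=1}^d\theta_{rc_r}. \tag{1}
$$

The likelihood requires this sum for every observed hyperedge. Scalable models therefore restrict the affinity, for example to a diagonal tensor [2] or to a sum of pairwise terms [3]. Chodrow, Veldt and Benson [4] use hard memberships, with affinities that depend only on how a hyperedge splits into classes.

Hood, De Bacco and Schein [1] reach a wider range of structure by grouping classes into $K$ latent communities:

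$$
\Lambda^{(d)}=\sum_{k=1}^K\gamma_k\,\mathbf w_k^{\otimes d},
\qquad
\mu=\sum_{k=1}^K\gamma_k\prod_{r=1}^d\theta_r^\top\mathbf w_k . \tag{2}
$$

Each $\mathbf w_k$ is a probability vector over classes. We call (2) a *latent assortative* representation and allow every $\gamma_k$ to be any real number. In [1], only communities consisting of one class may have negative weight.

How much tractable structure does (2) miss? One might expect it to miss a great deal. For tensors with many modes, the number of rank-one terms does not capture the cost of evaluation [5]. An ordered product of $d$ matrices, for example, is cheap to compute but needs exponentially many rank-one terms. Chains, trees or deeper latent hierarchies might likewise give tractable hypergraph models far beyond (2).

We show that they do not, provided the permanent is exponentially hard. Our setting covers every polynomial-size sum of contractions of parameter arrays over $C$ labels. In this setting, **a model has exact rates computable in polynomially many arithmetic operations precisely when it has a representation (2) with polynomial $K$**. The proof identifies two obstructions: many disjoint connections between pairs of nodes, and too many distinct roles within a hyperedge. Either one lets the rate function compute large permanents. When both are absent, an explicit formula gives (2).

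The closest earlier results are dichotomies in counting complexity. Curticapean and Marx [6] classified subgraph counting by the vertex-cover number of the pattern, and Roth [7] classified partially injective homomorphisms. Our first obstruction is an analogue of their large matchings. Their reductions may take arbitrary time in the size of the pattern. Ours cannot, because our pattern is at least as large as the hyperedge on which it is evaluated. Curticapean's dichotomy for immanants [8] concerns a similar regime. Dyer, Goldberg and Jerrum [9] classify sums over the labellings of a whole hypergraph with $d$ and $C$ fixed, where a single rate is trivial. Work on homomorphism polynomials [10] gives unconditional results for circuits that are themselves symmetric. To our knowledge, the cost of (1) has not previously been classified. We credit the techniques we borrow in the Methods section.

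## II. Results

### A. Parameter counts do not decide tractability: two case studies

We encode a symmetric affinity by the form $f(x)=\sum\Lambda^{(d)}_{c_1\dots c_d}x_{c_1}\cdots x_{c_d}$. Its rate is $\mu_f=\frac1{d!}\partial_{\theta_1}\cdots\partial_{\theta_d}f$, and (2) says that $f=\sum_k\gamma_k(\mathbf w_k^\top x)^d$.

For linear forms $\ell_j$ and exponents with $e_1+\dots+e_t=d$, we have the following version of Ryser's formula [11]:

$$
\prod_{j=1}^t\ell_j^{e_j}=\frac1{d!}\sum_{0\le u_j\le e_j}(-1)^{d-\sum_ju_j}\prod_j\binom{e_j}{u_j}\Big(\sum_ju_j\ell_j\Big)^d. \tag{3}
$$

Indeed, the finite difference of order $e_j$ in each $u_j$ kills every monomial of degree $d$ except $\prod_j u_j^{e_j}$, which it sends to $\prod_je_j!$.

First, let a non-negative matrix $B$ act *additively* on pairs, as in [3] with normalized memberships. Up to a constant,

$$
f=\sum_c x_c\,(Bx)_c\,(\mathbf 1^\top x)^{d-2}.
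$$

By (3), $4(d-1)C$ signed communities suffice, however disassortative $B$ is.

Second, let the same matrix act along a *chain*:

$$
f=\sum_{c_1,\dots,c_d} B_{c_1c_2}\cdots B_{c_{d-1}c_d}\,x_{c_1}\cdots x_{c_d}.
$$

This form is easy to evaluate, but its rate averages over all orderings of the nodes. When $C=d$ and the memberships are the standard basis vectors, $d!\,\mu$ counts weighted Hamiltonian paths. The two models have the same parameters and very different costs.

### B. A common language for hypergraph models

**Diagrams.** Fix a collection of array names. Each has an arity and is declared either unconstrained or symmetric. A *diagram* $H$ of order $d$ consists of:

- a finite set $V$ of vertices, which are the latent indices;
- a finite multiset of *boxes* $(B;v_1,\dots,v_a)$, where $B$ has arity $a\ge1$ and the $v_i\in V$ need not be distinct;
- $d$ *legs*, of which $\lambda(v)$ are attached to the vertex $v$.

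Every vertex meets a box or a leg, and the arguments of a symmetric array are unordered. An isomorphism is a bijection of vertices that preserves the boxes and $\lambda$.

A parameter value $\Phi$ assigns to each name an array indexed by the labels $[C]$. We set

$$
f_H(x;\Phi)=\sum_{z:V\to[C]}\ \prod_{(B;v_1,\dots,v_a)}B_{z(v_1)\dots z(v_a)}\prod_{v\in V}x_{z(v)}^{\lambda(v)}. \tag{4}
$$

**Architectures.** An *architecture* specifies, for each $d\ge2$, a finite sum

$$
f_d=\sum_{H\in\mathcal H_d}a_Hf_H
$$

over pairwise non-isomorphic diagrams of order $d$, with real $a_H\neq0$. The array names may depend on $d$, and the same formula is used for every $C$. The architecture has *polynomial size* if the number of diagrams, and the numbers of vertices and boxes in each, are $d^{O(1)}$.

Diagrams arise whenever the names of the labels carry no meaning. For fixed $C$, a polynomial in $(x,\Phi)$ that is invariant under relabelling is a combination of orbit sums of monomials, and inclusion–exclusion turns these into diagrams. For example, up to normalization of its parameters, the omniassortative model of [1] is the sum of three diagrams:

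$$
\sum_c\gamma'_cx_c^d+\sum_k\gamma_k\Big(\sum_c\mathrm w_{ck}x_c\Big)^d-\sum_{k,c}\gamma_k\mathrm w_{ck}^dx_c^d .
$$

Classes and communities are given a common range by padding with zeros.

**Tractability.** An architecture is *tractable* if there is a constant $c$ such that, for all $d$, $C$ and $\Phi\ge0$, its rate has an arithmetic circuit of size at most $(dC)^c$ in the variables $\theta$. The circuit may depend arbitrarily on $\Phi$, so our hardness results allow unlimited preprocessing of the parameters.

Let $K(d,C)$ be the least $K$ such that $f_d(\cdot\,;\Phi)$ has a representation (2) for every $\Phi\ge0$ on $C$ labels.

**Linkage and diversity.** Two vertices are adjacent if they share a box. The *linkage* $\nu(H)$ is the largest number of disjoint connected vertex sets that each carry at least two legs.

A set $S\subseteq V$ is a *separator* if every component of $H-S$ carries at most one leg. Each leg then has a *branch*:

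- For a leg attached to a component $U$, the branch consists of $S\cup U$, the boxes meeting $U$, and that leg.
- For a leg attached to $S$, the branch consists of $S$ and that leg alone.

Two branches have the same *type* if they are isomorphic by a map fixing $S$ pointwise. If the types occur $e_1,\dots,e_t$ times, the *diversity* is

$$
\Delta(H,S)=\prod_{j=1}^t(e_j+1).
$$

### C. The tractable polynomial-size architectures

One of our implications uses the following assumption.

**Hypothesis (P).** There is $\delta>0$ such that, for all large $n$, every arithmetic circuit over $\mathbb C$ for the $n\times n$ permanent $\mathrm{per}_n$ has size at least $2^{\delta n}$.

This is the exponential form of Valiant's conjecture [12]. It says that Ryser's formula is optimal up to the constant in the exponent. An analogous bound for Turing machines follows from the counting exponential time hypothesis [13].

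**Theorem 1 (Dichotomy).** *For an architecture of polynomial size, consider the following statements.*

*(a) The architecture is tractable.*

*(b) $K(d,C)\le(dC)^{O(1)}$.*

*(c) For all $\Phi\ge0$, every matrix unfolding of $\Lambda^{(d)}$ has rank at most $(dC)^{O(1)}$.*

*(d) There is a constant $s$ such that, for every $d$, each $H\in\mathcal H_d$ has a separator $S$ with $|S|\le s$ and $\Delta(H,S)\le d^s$.*

*Statements (b), (c) and (d) are equivalent, and they imply (a). Under (P), all four are equivalent.*

Table 1 applies the criterion to several models.

| Affinity | Linkage | Diversity | Tractable? |
|---|---|---|---|
| Strictly assortative [2] | $1$ | $d+1$ | yes |
| Omniassortative [1] | $1$ | $d+1$ | yes |
| Sum of pairwise terms [3] | $1$ | $4(d-1)$ | yes |
| Communities with distinct roles of sizes $e_1,\dots,e_t$ | $1$ | $\prod_j(e_j+1)$ | iff the diversity is $d^{O(1)}$ |
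| Product of pairwise terms | $\lfloor d/2\rfloor$ | | no |
| Symmetrized tensor train, bond dimension $C$ | $\lfloor d/2\rfloor$ | | no |
| Unrestricted core tensor | $\lfloor d/2\rfloor$ | | no |

**Table 1. Applying the criterion.** Negative answers assume (P).

**The whole likelihood.** Under (b), the sum of the rates over all $\binom Nd$ hyperedges on $N$ nodes is a combination of $K$ elementary symmetric polynomials, as in [1]. It takes $O(KN(C+d))$ operations. Under (P), a polynomial-size architecture with cheap individual rates therefore has a cheap Poisson likelihood as well.

**Efficient conversion.** During training, the parameters change too. If the model can be evaluated efficiently as a function of its parameters, then so can its communities.

**Corollary 2.** *Assume (P). Suppose the rate of a polynomial-size architecture has circuits of size $(dC)^{O(1)}$ with both $\theta$ and $\Phi$ as variables. Then there is an identity $f_d=\sum_{k\le K}\gamma_k(\Phi)(\mathbf w_k(\Phi)^\top x)^d$ with $K\le(dC)^{O(1)}$, in which all $\gamma_k$ and $\mathbf w_k$ are polynomials computed from $\Phi$ by circuits of size $(dC)^{O(1)}$. The vectors $\mathbf w_k(\Phi)$ are non-negative when $\Phi\ge0$, so normalizing them gives (2).*

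**Some hardness assumption is necessary.** Take $d$ isolated vertices, each with one leg and its own unary array. The rate is a permanent divided by $d!$, while every separator has diversity $2^d$. So the implication from (a) to (b) itself implies that the permanent has no polynomial-size circuits.

**Unrestricted signs are necessary.** The form $x_1x_2x_3$ arises from the tractable architecture $\ell_1\ell_2\ell_3^{d-2}$, where the $\ell_j$ are given by unary arrays. Suppose only single-class communities may have negative weight. The zero coefficient of $x_1^2x_2$ then forces $\mathrm w_{1k}\mathrm w_{2k}=0$ whenever $\gamma_k\ne0$. This would make the coefficient of $x_1x_2x_3$ zero too.

### D. Arbitrarily many diagrams and class-blind affinities

Constraints such as "all classes are different" expand into superpolynomially many diagrams. Cancellation among those diagrams cannot hide large linkage.

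**Theorem 3.** *For any architecture, let $\nu_d$ be the largest linkage in $\mathcal H_d$.*

*(i) For fixed $d$ with $\mathcal H_d\neq\emptyset$, as $C\to\infty$, we have $K(d,C)=\Omega(C^{\nu_d})$ and $K(d,C)=O(C^{2\nu_d})$.*

*(ii) Suppose each diagram has $d^{O(1)}$ vertices, with no bound on the number of diagrams. If statement (c) holds, or if (P) holds and the architecture is tractable, then $\nu_d$ is bounded.*

This settles the mixed-membership version of the symmetric affinities of [4]. Call an affinity *class-blind* if

$$
\Lambda^{(d)}_{c_1\dots c_d}=F_d(m_1,\dots,m_d),
$$

where $m_j$ is the number of classes occurring exactly $j$ times among $c_1,\dots,c_d$. Here $F_d$ is any nonzero real function on the integer partitions of $d$. Let $\kappa_d$ be the least degree of a polynomial in $m_1,\dots,m_d$ that agrees with $F_d$.

**Theorem 4.** *For every class-blind affinity:*

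*(i) $K(d,C)\le(d+1)^{2\kappa_d+1}C^{\kappa_d}$, and $K(d,C)=\Theta(C^{\kappa_d})$ for fixed $d$.*

*(ii) Under (P), the affinity is tractable if and only if $\kappa_d$ is bounded.*

*(iii) $F_d$ is nonzero on some combination involving at most $2\kappa_d+1$ distinct classes.*

Unanimity, the presence of a majority class, the number of discordant pairs and the number of classes present all have degree at most one. In contrast, multiplying the affinity by $\beta\notin\{0,1\}$ for each class present gives degree $\lfloor d/2\rfloor$.

Part (iii) limits how disassortative a tractable class-blind model can be. Under (P), no such model can force every hyperedge to span a number of classes that tends to infinity with its order.

## III. Conclusions

Under (P), latent assortativity with signed weights is a normal form for tractable architectures of polynomial size. Other such parameterizations may be more parsimonious or easier to interpret, but each of them can be rewritten in the form (2) with polynomially many communities. Whether a proposed model is tractable can be decided from its diagrams, before any inference algorithm is designed.

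The results concern exact evaluation by arithmetic circuits at worst-case parameter values. They do not address maximization of the likelihood. They also leave room for approximation, since non-negative permanents can be approximated in randomized polynomial time [14].

Two cases of exact evaluation remain unclassified. One is architectures in which some latent indices have a fixed range, such as tensor trains of constant bond dimension. The other is architectures with parameter arrays, bounded linkage and superpolynomially many diagrams.

## IV. Methods

### A. Measures of complexity

Circuits use binary additions and multiplications and arbitrary complex constants. Their size is the number of operations. Logarithms are to base 2.

For a form $g$ of degree $d$, let $L(g)$ be the least size of a circuit for its rate $\mu_g$. Let $R(g)$ be the dimension of the span of its partial derivatives of all orders. Equivalently, $R(g)$ is the sum over $0\le j\le d$ of the ranks of the unfoldings with $j$ row indices. A representation (2) gives $R(g)\le(d+1)K$.

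An *instance on $C'$ labels* is a form $y\mapsto f_d(Ty;\Phi)$, where $\Phi\ge0$ has at most $C'$ labels and $T$ is a complex linear map. Let $L^*$ and $R^*$ be the largest values of $L$ and $R$ on $f_d(\cdot\,;\Phi)$ for such $\Phi$. If a form $g$ in $v$ variables is a linear combination of $Q$ instances, then

$$
L(g)\le Q\,(L^*+2dC'v+2),\qquad R(g)\le Q\,R^*. \tag{5}
$$

For the first bound, apply $T$ to each membership vector. The second follows from the chain rule.

### B. Pinned diagrams

A *pinned diagram* $(H,S)$ is a diagram with a list $S$ of $s\ge0$ distinct vertices, called pins. Pins are allowed to meet no box or leg. Isomorphisms must preserve the list.

Let $P=\{*_1,\dots,*_s\}$, and let $x$ and $\Phi$ be indexed by $P\sqcup[C]$. Define $f_{H,S}$ by (4), with the $i$th pin labelled $*_i$ and every other vertex ranging over $[C]$.

Given also $(\xi,\Psi)$ on $P\sqcup[C']$, define $x\otimes\xi$ and $\Phi\otimes\Psi$ on $P\sqcup([C]\times[C'])$ as follows. Each label has two projections, both of which fix $P$. Each new entry is the product of the entries at the two projections. Then

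$$
f_{H,S}(x\otimes\xi;\Phi\otimes\Psi)=f_{H,S}(x;\Phi)\,f_{H,S}(\xi;\Psi). \tag{6}
$$

If $S$ is a separator, the sum factors over the components of $H-S$:

$$
f_{H,S}(x;\Phi)=\gamma(\Phi)\prod_{j=1}^t\ell_j(x;\Phi)^{e_j}. \tag{7}
$$

Here $\ell_j$ is the pinned form of the $j$th branch type, and it is linear in $x$. The factor $\gamma$ collects the boxes inside $S$ and the components without legs.

### C. Tools from earlier work

We use two published theorems.

**Gallai's theorem [15].** Let $A$ be a set of vertices in a graph. If there are no $\nu+1$ vertex-disjoint paths each joining two distinct vertices of $A$, then some set of at most $2\nu$ vertices meets every such path.

**Kaltofen's theorem [16].** If a nonzero polynomial over $\mathbb C$ has degree $D$ and a circuit of size $L$, then each of its factors has a circuit of size $(L+D)^{O(1)}$.

Several other ideas are adapted from the literature, and we prove the versions we need. Independence of homomorphism functions and cloning of labels follow Lovász [17]. Isolating one term by taking products follows Curticapean, Dell and Marx [18]. Detecting connectivity with mean-zero spins is the mechanism of the random-cluster representation [19]. Producing sums of powers from products of affine forms goes back to Shpilka [20]. Splitting a permanent into blocks and encoding sets by binary digits are standard devices.

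# Supplementary Materials

## Supplementary Note 1: Theoretical properties

### Summary of the supporting results

The first two lemmas show that diagrams are independent and give the upper bound on $K$.

**Lemma A.1.** *Pairwise non-isomorphic pinned diagrams with $s$ pins and at most $C$ other vertices have linearly independent polynomials $f_{H,S}(x;\Phi)$.*

**Lemma A.2.** *Every diagram $H$ has a separator of size at most $2\nu(H)$. For any choice of separators $S_H$,*

$$
K(d,C)\le\sum_{H\in\mathcal H_d}C^{|S_H|}\Delta(H,S_H).
$$

The next two lemmas turn the two obstructions into standard forms. For $2\kappa\le d$, put

$$
g_{\kappa,J}=y_0^{d-2\kappa}\prod_{j=1}^\kappa\Big(\sum_{a=1}^Jy_{ja}y'_{ja}\Big).
$$

**Lemma A.3 (Linkage).** *Suppose every diagram in $\mathcal H_d$ has at most $M$ vertices, and one has linkage at least $\kappa\ge1$. For every $J\geq 1$, the form $g_{\kappa,J}$ is a linear combination of at most $(d+1)(2\kappa+1)^\kappa$ instances on $M\kappa(2J+1)$ labels.*

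**Lemma A.4 (Diversity).** *Suppose $\mathcal H_d$ has at most $M$ diagrams, each with at most $M$ vertices. Let $S$ be a list of $s$ distinct vertices of some $H\in\mathcal H_d$.*

*(i) For $\Phi\ge0$ on $P\sqcup[C]$, the form $f_{H,S}(\cdot\,;\Phi)$ is a linear combination of at most $(M+1)^{2s+1}$ instances on $M(C+s)$ labels. The coefficients and linear maps do not depend on $\Phi$, and each parameter entry used is a fixed positive multiple of an entry of $\Phi$.*

*(ii) If $S$ is a separator with type multiplicities $e_1,\dots,e_t$, then $y_1^{e_1}\cdots y_t^{e_t}$ is a linear combination of at most $(M+1)^{2s+1}$ instances on $M(dM+s)$ labels.*

The last two lemmas show that the standard forms are hard.

**Lemma A.5.** *Let $g=y_0^{d-m}h(y)$, where $h$ is a form of degree $1\le m\le d$ not involving $y_0$. Let $G(Y)=\sum_lA_lY^{\beta_l}$, with indeterminates $A_l$ and nonzero exponent vectors $\beta_l$. Suppose*

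$$
2m\sum_l\prod_i(\beta_{li}+1)\le d. \tag{S1}
$$

*Then the polynomial $[\exp(G(\partial))h](0)$ is a constant multiple of $\mu_g$, evaluated at vectors whose entries are each affine in at most one $A_l$.*

**Lemma A.6.** *Assume (P), and let $c>0$.*

*(i) There is $\kappa$ such that $L(g_{\kappa,J})>d^c$ for all large $d$, where $J=\lfloor\sqrt d\rfloor$.*

*(ii) There is $c'$ such that every monomial $y_1^{e_1}\cdots y_t^{e_t}$ of degree $d\ge2$ with $L\le d^c$ satisfies $\prod_j(e_j+1)\le d^{c'}$.*

### Proofs

**Proof of Lemma A.1.** Suppose a nontrivial linear combination vanishes. Among the diagrams with nonzero coefficient, choose one with the most unpinned vertices, and label those vertices injectively. The resulting monomial in $(x,\Phi)$ records every box and leg, and it mentions every label used.

Suppose another diagram in the combination produces this monomial. Its unpinned vertices must cover all those labels, so by maximality they are labelled bijectively. The two diagrams are then isomorphic. Hence the monomial occurs in only one term, where its coefficient is positive, and it cannot cancel. ∎

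Independent polynomials remain independent as functions on the positive orthant. For any $Q$ of them, there are therefore $Q$ positive points at which their evaluation matrix is invertible.

**Proof of Lemma A.2.** In the adjacency graph of $H$, attach a new pendant vertex for each leg, and let $A$ be the set of new vertices. Disjoint paths between vertices of $A$ give disjoint connected sets that each carry two legs. By Gallai's theorem, at most $2\nu(H)$ vertices meet all such paths. Replacing each chosen pendant vertex by its neighbour gives a separator.

Now let $S$ be any separator. For $z\in[C]^S$, extend $(x,\Phi)$ to $(x^z,\Phi^z)$ on $P\sqcup[C]$ by making $*_i$ a copy of the label $z_i$. Then

$$
f_H(x;\Phi)=\sum_{z\in[C]^S}f_{H,S}(x^z;\Phi^z). \tag{S2}
$$

By (7) and (3), each summand is a real combination of $\Delta(H,S)$ $d$th powers of linear forms. These linear forms have non-negative coefficients when $\Phi\ge0$. Discard the zero forms, normalize the others, and sum over $H$. ∎

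**Proof of Lemma A.3.** Use labels $(j,a)\in[\kappa]\times[2J+1]$, and call $j$ the colour and $a$ the value. Define $\Phi_0$ by the same rule for every array: an entry is $0$ if two of its arguments have the same colour and different values, and it is $1$ otherwise. These arrays are symmetric and non-negative.

A labelling of $H$ has weight $1$ exactly when the value is constant on each connected component of each colour class. Otherwise it has weight $0$.

Put $x_{(j,a)}=y_0+u_j(a)$, where $\sum_au_j(a)=0$ for every $j$. Consider the part of $f_H(x;\Phi_0)$ of degree exactly two in each vector $u_j$. Its terms are indexed by a colouring of the vertices and, for each colour, a pair of legs on vertices of that colour. Fix these choices and sum over the values.

If the two legs of some colour $j$ lie in different components of that colour class, the sum contains the factor $\sum_au_j(a)=0$. Otherwise it is a positive multiple of $y_0^{d-2\kappa}\prod_j\sum_au_j(a)^2$. So the part in question is

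$$
c_H\,y_0^{d-2\kappa}\prod_{j=1}^\kappa\sum_au_j(a)^2,\qquad c_H\ge0. \tag{S3}
$$

If $\nu(H)\ge\kappa$, give $\kappa$ disjoint connected sets carrying two legs different colours, and colour the remaining vertices arbitrarily. This shows that $c_H>0$.

Every diagram thus contributes a multiple of the same form, and it remains to prevent cancellation. By Lemma A.1 with no pins, there is a positive $(\xi,\Psi)$ on $M$ labels with

$$
\sum_Ha_Hc_Hf_H(\xi;\Psi)\ne0.
$$

By (6), the corresponding part of $f_d(x\otimes\xi;\Phi_0\otimes\Psi)$ is (S3) with $c_H$ replaced by this nonzero number.

We extract that part by interpolation in two steps. Scaling all the $u_j$ together extracts total degree $2\kappa$ in $u$, using $d+1$ instances. The result has degree at most $2\kappa$ in each $u_j$. Scaling the $u_j$ separately therefore costs a further factor $(2\kappa+1)^\kappa$.

Finally, $\sum_au_j(a)^2$ is a nondegenerate quadratic form on the $2J$-dimensional space of sum-zero vectors. A complex change of coordinates turns it into $\sum_{a\le J}y_{ja}y'_{ja}$. ∎

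**Proof of Lemma A.4.** (i) Given $(x,\Phi)$ on $P\sqcup[C]$, replace each label $*_i$ by $n_i$ identical copies and evaluate the unpinned form $f_d$. A labelling that sends $b_i$ vertices to $*_i$ is now counted $\prod_in_i^{b_i}$ times. The result is a polynomial of degree at most $M$ in each $n_i$. Its coefficient of $n_1\cdots n_s$ is

$$
\tilde f=\sum_{H'\in\mathcal H_d}a_{H'}\sum_{S'}f_{H',S'},
$$

where $S'$ ranges over lists of $s$ distinct vertices. Interpolation on $n_i\in\{0,\dots,M\}$ expresses $\tilde f$ through $(M+1)^s$ instances.

Collect isomorphic terms to write $\tilde f=\sum_{l=1}^Q\tilde a_l\tilde f_l$, where $Q\le M^{s+1}$ and $\tilde f_1=f_{H,S}$. Each $\tilde a_l$ is a positive integer multiple of a single $a_{H'}$, so it is nonzero.

By Lemma A.1, choose positive points $(\xi_i,\Psi_i)$ on $P\sqcup[M]$ for which the matrix $\big(\tilde f_l(\xi_i;\Psi_i)\big)_{i,l\le Q}$ is invertible. By (6),

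$$
\tilde f(x\otimes\xi_i;\Phi\otimes\Psi_i)=\sum_l\tilde a_l\,\tilde f_l(\xi_i;\Psi_i)\,\tilde f_l(x;\Phi).
$$

Solve this linear system for $\tilde f_1(x;\Phi)$. Each left side is a combination of $(M+1)^s$ instances on at most $CM+sM$ labels. All choices were independent of $\Phi$.

(ii) We find $\Phi\ge0$ for which, in (7), $\gamma>0$ and the $\ell_j$ are linearly independent. Legs on pins give distinct coordinate forms $x_{*_i}$. Let $\ell_1,\dots,\ell_{t'}$ be the other branch forms, which involve only unpinned coordinates of $x$. If $t'=0$, any positive $\Phi$ works.

Otherwise, Lemma A.1 gives positive points $(\xi_i,\Psi_i)$ on $P\sqcup[M]$, for $i\le t'$, such that the matrix $\big(\ell_j(\xi_i;\Psi_i)\big)$ is invertible. Glue these $t'$ label sets along $P$, and define the entries of $\Phi$ as follows:

- An entry with all its labels in $P$ equals $1$.
- An entry with unpinned labels from different copies equals $0$.
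- Every other entry is taken from the relevant $\Psi_i$.

The unpinned part of a branch is connected, and each of its boxes meets that part. A labelling of nonzero weight therefore stays in one copy and uses only entries of that copy. Setting $x=\tau_i\xi_i$ on the unpinned labels of copy $i$ gives

$$
\ell_j(x;\Phi)=\sum_i\tau_i\,\ell_j(\xi_i;\Psi_i).
$$

So all $t$ forms are independent. Also $\gamma>0$, because all terms are non-negative and labellings within one copy have positive weight.

Choose a linear map $T$ with $\ell_j(Ty;\Phi)=y_j$ for all $j$, and apply (i) with $C\le dM$. ∎

**Proof of Lemma A.5.** Take $\theta_r=(1,\alpha_r)$, where the first coordinate corresponds to $y_0$. Only terms with $d-m$ derivatives in $y_0$ survive, so

$$
\mu_g=\frac{(d-m)!}{d!}\Big[\prod_{r=1}^d(1+\alpha_r\cdot\partial)\,h\Big](0). \tag{S4}
$$

In each monomial $A_lY^{\beta_l}$, absorb $A_l$ into one linear factor and apply (3). This writes $G$ as a sum of at most $2\sum_l\prod_i(\beta_{li}+1)$ terms $\sigma\,\ell(Y)^j$. In each term, $\sigma$ is a constant, $j\ge1$, and the coefficients of $\ell$ are affine in one $A_l$.

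The Taylor polynomial of $\exp(\sigma\tau^j)$ of degree $m$ has constant term $1$. Over $\mathbb C$ it therefore factors as $\prod_{i=1}^m(1+\rho_i\tau)$, with some $\rho_i$ possibly zero. Derivatives of order greater than $m$ kill $h$. Hence $\exp(\sigma\ell(\partial)^j)$ can be replaced by $m$ factors of the kind in (S4).

By (S1), all the terms together need at most $d$ factors. Set the remaining $\alpha_r$ to zero. ∎

**Proof of Lemma A.6.** (i) Fix $q\ge2$, and set

$$
\kappa=\binom q2,\qquad b=\Big\lfloor\frac{\log d}{2\log(3q)}\Big\rfloor,\qquad n=qb.
$$

The number of $b$-subsets $I$ of $[n]$ is at most $(3q)^b\le\sqrt d$, so it is at most $J$. A linear substitution therefore turns $g_{\kappa,J}$ into $y_0^{d-2\kappa}h$, where

$$
h=\prod_{1\le i<j\le q}\ \sum_{I\cap I'=\emptyset}y_{ijI}\,y_{jiI'}.
$$

Take $G=\sum_{i,I}A_{iI}\prod_{j\ne i}Y_{ijI}$. The left side of (S1) is $O_q(\sqrt d)$, so Lemma A.5 applies for large $d$.

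The form $h$ is homogeneous of degree one in each group $(y_{ijI})_I$. A surviving term of the exponential must therefore use exactly one monomial of $G$ for each $i$. This gives

$$
[\exp(G(\partial))h](0)=\sum_{I_1,\dots,I_q\text{ pairwise disjoint}}\ \prod_{i=1}^qA_{iI_i}.
$$

Split the rows of an $n\times n$ matrix into $q$ blocks of size $b$. Let $A_{iI}$ be the permanent of the submatrix with row block $i$ and columns $I$. The displayed sum is then the permanent of the whole matrix.

Each $A_{iI}$ costs $O(b^22^b)$ operations by Ryser's formula. These computations and all the substitutions together cost $O_q(d^2)$. By (P),

$$
L(g_{\kappa,J})+O_q(d^2)\ \ge\ 2^{\delta n}\ \ge\ 2^{-\delta q}\,d^{\,\delta q/(2\log(3q))}.
$$

Choose $q$ so that the last exponent exceeds $\max(c,2)$.

(ii) We may assume that $d$ is large and that $e_1\ge\dots\ge e_t\ge1$. Implied constants depend only on $c$ and the constants in (P).

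Fixing some membership vectors to be basis vectors differentiates the monomial. Up to a nonzero scalar, its circuit therefore computes the rate of any divisor. The rate of $y_1\cdots y_t$ is $\mathrm{per}_t/t!$, so (P) gives $t=O(\log d)$. Hence $e_1=\Omega(d/\log d)$.

For $j\ge2$, put $b_j=\lfloor\log(1+\min(e_j,d^{1/5}))\rfloor$. We have $\lfloor\tau\rfloor\ge\tau/2$ for $\tau\ge1$, and $(1+d^{1/5})^5\ge1+d$. So $b_j\ge\frac1{10}\log(e_j+1)$. If necessary, lower one $b_j$ by one so that $\sum_{j\ge2}b_j=2n$ is even. Then

$$
2n+1\ge\tfrac1{10}\log\prod_{j\ge2}(e_j+1). \tag{S5}
$$

It suffices to prove $n=O(\log d)$, and we may assume $n\ge1$.

Consider the $2n$ monomials $Y_j^{2^i}$ with $j\ge2$ and $0\le i<b_j$. Name them $U_1,\dots,U_n,U'_1,\dots,U'_n$ in any order, and set

$$
h=\prod_{j\ge2}y_j^{2^{b_j}-1},\qquad G=\sum_{a,a'=1}^nA_{aa'}U_aU'_{a'}.
$$

The form $g=y_1^{e_1}h$ divides the original monomial, and $m=\deg h\le td^{1/5}$. Since $n=O(\log^2d)$, the left side of (S1) is at most

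$$
2mn^2(1+d^{1/5})^2\le d^{3/5+o(1)}\le e_1\le\deg g.
$$

Lemma A.5, with $y_1$ in the role of $y_0$, gives a circuit of size $d^{O(1)}$ for $[\exp(G(\partial))h](0)$. Up to a nonzero constant, this polynomial is the coefficient of $\prod_{j\ge2}Y_j^{2^{b_j}-1}$ in $\exp G$. It has degree at most $m$ in $A$, so interpolation extracts its part of degree $n$ at polynomial cost.

That part comes from $G^n/n!$, whose terms are products of $2n$ of our monomials. Writing $2^b-1$ as a sum of powers of two takes at least $b$ terms, with equality only for the binary expansion. To see this, repeatedly merge equal terms. Since $\sum_jb_j=2n$, each of the $2n$ monomials must be used exactly once.

The part of degree $n$ is therefore a nonzero multiple of $\mathrm{per}_n(A)$. By (P), $n=O(\log d)$. The claim follows from (S5) and $e_1\le d$. ∎

**Proof of Theorem 3.** Differentiating $g_{\kappa,J}$ with respect to $y_{1a_1},\dots,y_{\kappa a_\kappa}$ gives $J^\kappa$ distinct monomials, so $R(g_{\kappa,J})\ge J^\kappa$.

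(i) The upper bound is Lemma A.2. For the lower bound, note that $K(d,C)$ is non-decreasing in $C$: pad $\Phi$ with zeros and set the new coordinates of $x$ to zero. If $\kappa=\nu_d\ge1$, Lemma A.3 and (5) give

$$
J^\kappa\le(d+1)^2(2\kappa+1)^\kappa\,K\big(d,M\kappa(2J+1)\big)
$$

for every $J$, which proves the bound. If $\nu_d=0$, we need only that $f_d\ne0$ for large $C$, and this follows from Lemma A.1.

(ii) Suppose $\nu_d$ is unbounded. For each $\kappa$ there are then arbitrarily large $d$ with $\nu_d\ge\kappa$. Apply Lemma A.3 at those orders, with $J=\lfloor\sqrt d\rfloor$. It uses $O_\kappa(d)$ instances on $O_\kappa(M\sqrt d)$ labels, where $M=d^{O(1)}$.

If (c) holds, (5) gives $J^\kappa=O_\kappa(d^{c_1})$ with $c_1$ independent of $\kappa$. This is false for $\kappa>2c_1$.

If the architecture is tractable, (5) gives $L(g_{\kappa,J})=O_\kappa(d^{c_2})$ with $c_2$ independent of $\kappa$. Under (P), this contradicts Lemma A.6(i) with $c=c_2+1$. ∎

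**Proof of Theorem 1.** Lemma A.2 shows that (d) implies (b). Formula (2) shows that (b) implies both (a) and (c).

Now assume either (c), or (a) together with (P). By Theorem 3(ii), linkage is bounded. By Lemma A.2, every diagram has a separator $S$ of bounded size. Lemma A.4(ii) then expresses its monomial $\prod_jy_j^{e_j}$ through $d^{O(1)}$ instances on $d^{O(1)}$ labels, uniformly over all diagrams.

For this monomial, $R=\prod_j(e_j+1)=\Delta(H,S)$. Under (c), inequality (5) gives $\Delta(H,S)\le d^{O(1)}$ directly. Under (a), it gives $L\le d^{O(1)}$, and Lemma A.6(ii) gives the same conclusion. In both cases (d) holds. ∎

**Proof of Corollary 2.** By Theorem 1, choose separators as in (d). Setting every $\theta_r=x$ gives polynomial-size circuits for $f_d(x;\Phi)$.

The combination in Lemma A.4(i) is an identity in $(x,\Phi)$, so each $f_{H,S}$ also has a polynomial-size circuit. This polynomial is nonzero, and its degree is $d^{O(1)}$ because $H$ has polynomially many boxes. By Kaltofen's theorem, the factors $\gamma$ and $\ell_j$ in (7) have polynomial-size circuits.

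Substitute $(x^z,\Phi^z)$ as in (S2), and evaluate at basis vectors to obtain the coefficients of the linear forms. Formula (3) then gives the required weights and vectors. ∎

**Proof of Theorem 4.** For a set partition $\pi$ of $[d]$, let $\chi_\pi(c_1,\dots,c_d)$ be the indicator that the labels are constant on each block. Möbius inversion gives a unique expansion $\Lambda^{(d)}=\sum_\pi a_\pi\chi_\pi$ valid for all $C$. By symmetry, $a_\pi$ depends only on the block sizes.

The form associated with $\chi_\pi$ is $\prod_{I\in\pi}\sum_cx_c^{|I|}$. This is a diagram with no boxes and at most $d$ vertices. Its linkage is the number of non-singleton blocks. We first show that $\nu_d=\kappa_d$.

Let $Z_i$ count the $i$-subsets of positions on which the label is constant. Binomial inversion gives

$$
m_j=\sum_{i\ge j}(-1)^{i-j}\binom ijZ_i.
$$

So each $m_j$ is a linear combination of indicators that the label is constant on one subset. A product of $\kappa$ such indicators is some $\chi_\pi$ with at most $\kappa$ non-singleton blocks. By uniqueness of the expansion, $\nu_d\le\kappa_d$.

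Conversely, sum $\chi_\pi$ over all $\pi$ with given block sizes, of which $\kappa$ exceed one. The sum counts placements of $\kappa$ disjoint blocks inside classes. Group the placements by which blocks share a class and by the multiplicities of the classes used. The number of ways to choose at most $\kappa$ distinct classes with prescribed multiplicities is a product of falling factorials in the $m_j$, of total degree at most $\kappa$. The number of placements within the chosen classes depends only on the group. Hence $\kappa_d\le\nu_d$.

(i) There are at most $d^{\kappa_d}$ diagrams. In each, the vertices with at least two legs form a separator of size at most $\kappa_d$, with at most $\kappa_d+1$ branch types. Lemma A.2 gives the upper bound, and Theorem 3(i) gives the lower bound.

(ii) Bounded degree implies tractability by (i). The converse is Theorem 3(ii).

(iii) Choose a partition with $F_d\ne0$ and as few parts as possible. If it has at least $2\kappa_d+2$ parts, select $\kappa_d+1$ disjoint pairs of them. Each pair may be merged or left alone, and $(m_1,\dots,m_d)$ is an affine function of these $\kappa_d+1$ binary choices.

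The alternating sum of $F_d$ over the choices vanishes, because $F_d$ has degree $\kappa_d$. By minimality, exactly one term of that sum is nonzero. This is a contradiction. ∎

The same alternating sum gives the degree of $F_d=\beta^{m_1+\dots+m_d}$ stated after Theorem 4. Starting from $d$ singletons and $\lfloor d/2\rfloor$ pairs, the sum equals $\beta^d(1-1/\beta)^{\lfloor d/2\rfloor}\ne0$. So $\kappa_d\ge\lfloor d/2\rfloor$, and equality holds because linkage never exceeds $d/2$.
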